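# Sharp Error and Measurement Bounds for Compressed Sensing with Sparse Deviations from Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal close to the range of a generative model can be reconstructed from few linear measurements. Dhar, Grover and Ermon (2018) extended this principle to $l$-sparse deviations from an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$. Their uniform $\ell_2/\ell_1$ guarantee has additive error $\delta$ and uses $O(s+H)$ Gaussian measurements, where $s=l\log(en/l)$ and $H=k\log(Lr/\delta)$.

We determine the worst-case error of Gaussian measurements in this model up to an absolute constant. The bound has no additive error, and holds once the number of measurements is at least $4s$ and exceeds $2(k+l)$. No measurement matrix can improve its exponent. We also show that the guarantee of Dhar et al., with noise amplification $\beta$, takes exactly
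$$\Theta\Big(\min\Big\{n,\ k+s+\frac{H}{\log(2+H/s)}+\frac{H}{\log\beta}\Big\}\Big)$$
measurements. Without noise, or with any polynomial amplification, this reduces $k\log n$ to $O(k)$ in a natural range of parameters.

## 1. Introduction

Compressed sensing lowers the cost of acquiring a signal $x\in\mathbb R^n$ by recording only $m\ll n$ linear measurements (Candès et al., 2006; Donoho, 2006). The classical theory compensates for the missing measurements by assuming that $x$ is nearly sparse. Bora et al. (2017) assume instead that $x$ is near the range of a trained generator $G$.

The Sparse-Gen model of Dhar et al. (2018) combines these assumptions, describing a signal as a generator output plus a sparse vector. Their main theorem bounds the reconstruction error of all signals at once by their $\ell_1$ distance to this model. Its measurement count is the sum of the known counts for the two priors.

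That theorem leaves two questions open. First, it has an error floor $\delta$, and its count diverges as $\delta\to0$, so it does not describe what a fixed number of measurements can achieve. Second, the count has not been shown to be necessary. The lower bounds of order $k\log(Lr/\delta)$ for generative models concern either model error in $\ell_2$ (Kamath et al., 2019) or noisy measurements (Liu & Scarlett, 2020).

We answer both questions. Let $\sigma_{l,G}(x)$ be the $\ell_1$ distance from $x$ to the model, and let $\epsilon$ be the noise. We give a decoder with error
$$O\big(\tau+(Lr)^\theta\tau^{1-\theta}\big),\qquad \tau=\sqrt{\frac{\log(en/m)}{m}}\,\sigma_{l,G}(x)+\|\epsilon\|_2,\qquad \theta=\frac{2k}{m-2l},$$
and prove a matching lower bound.

Up to absolute constants, this contains the theorem of Dhar et al. It also gives their $\ell_2/\ell_1$ guarantee with the term $H=k\log(Lr/\delta)$ divided by $\log(2+H/s)$. The saving costs a larger coefficient on the noise. We prove that this cost is unavoidable, and that the resulting count is optimal even among matrices designed for the given generator.

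## 2. Preliminaries

We observe $y=Ax+\epsilon$ with $A\in\mathbb R^{m\times n}$. We call $A$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$. We call it *normalized* if its columns have Euclidean norm at most 2. Some normalization is needed in lower bounds with noise, because rescaling $A$ rescales the noise.

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $B^k(r)$ is the Euclidean ball of radius $r$ in $\mathbb R^k$.

**Sparse deviations.** Fix integers $k\ge1$ and $1\le l\le n$. Let $S_l$ be the set of $l$-sparse vectors. For a generator $G$ with $k$ inputs and $n$ outputs, define
$$S_{l,G}=\operatorname{range}(G)+S_l,\qquad \sigma_{l,G}(x)=\inf_{u\in S_{l,G}}\|x-u\|_1,\qquad D=S_{l,G}-S_{l,G}.$$
Except in Theorem 2, generators are $L$-Lipschitz maps $G:B^k(r)\to\mathbb R^n$ with $L,r>0$.

**Parameters.** Throughout,
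$$R=Lr,\quad H=k\log\frac R\delta,\quad s=l\log\frac{en}{l},\quad \lambda=\sqrt{\frac{\log(en/m)}{m}},\quad \theta=\frac{2k}{m-2l}.$$
Our main assumption on $m$ is
$$4s\le m\le n,\qquad m>2(k+l).\tag{1}$$
It does not involve $L$, $r$ or $\delta$. It implies
$$m\ge4l,\quad m\ge4\log(en),\quad \binom n{2l}\le e^{m/2},\quad 0<\theta<1,\quad \lambda\sqrt l\le\sqrt{s/m}\le\tfrac12.\tag{2}$$

### 2.1 Recovery guarantees

The guarantee under study is
$$\|x-\Delta(Ax+\epsilon)\|_2\le\gamma\,l^{-1/2}\sigma_{l,G}(x)+\beta\|\epsilon\|_2+\delta\qquad\text{for all }x,\epsilon,\tag{3}$$
where $\Delta:\mathbb R^m\to\mathbb R^n$ is a decoder. We write $\beta=\infty$ when (3) is required only for $\epsilon=0$.

Theorem 1 of Dhar et al. gives (3) with constant $\gamma$ and $\beta$ from $O(s+H)$ Gaussian measurements. Their decoder is given a bound $\epsilon_{\max}$ on the noise, which takes the place of $\|\epsilon\|_2$.

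## 3. The decoder

We use
$$\Delta(y)\in\operatorname*{arg\,min}_{x'\in\mathbb R^n}\ \lambda\,\sigma_{l,G}(x')+\|Ax'-y\|_2.\tag{4}$$
This searches over signals $G(z)+\nu$ and charges the $\ell_1$ norm of $\nu$ outside its $l$ largest entries. It is a penalized form of the decoder analyzed by Dhar et al., and needs neither the noise level nor a target accuracy. As in their theorem, we assume that the optimization is solved exactly and make no claim about running time.

The weight $\lambda$ explains the saving in measurements. By (2), it is smaller than the coefficient $l^{-1/2}$ in (3) by a factor of at least $\sqrt{m/s}$. We can therefore let $A$ contract differences of model signals by a factor $K$ of that order. A Gaussian matrix contracts a fixed vector that much with probability at most $(C/K)^m$. Each measurement then pays for about $\log K$ units of entropy in a union bound, whereas an analysis through restricted isometries credits it with a constant.

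## 4. Theoretical Analysis

All proofs are in the Appendix. For $V\subseteq\mathbb R^n$, put
$$\psi_V(w)=\lambda\inf_{v\in V}\|w-v\|_1+\|Aw\|_2.$$
For a signal $x$ and noise $\epsilon$, put $\tau=\lambda\,\sigma_{l,G}(x)+\|\epsilon\|_2$. The first lemma reduces recovery to a null space inequality, following Cohen et al. (2009) and Bourrier et al. (2014).

**Lemma 1.** *Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose $\|w\|_2\le\phi(\psi_D(w))$ for all $w$. Then (4) has a minimizer, and every minimizer satisfies $\|x-\Delta(Ax+\epsilon)\|_2\le\phi(2\tau)$.*

The second lemma establishes this inequality for Gaussian matrices.

**Lemma 2.** *Let $G:B^k(r)\to\mathbb R^n$ be $L$-Lipschitz, let $A$ be Gaussian, and assume (1). With probability at least $1-e^{-m}$,*
$$\|w\|_2\le C\big(\psi_D(w)+R^\theta\psi_D(w)^{1-\theta}\big)\qquad\text{for all }w\in\mathbb R^n.$$

Together they give our main result.

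**Theorem 1.** *Let $G:B^k(r)\to\mathbb R^n$ be $L$-Lipschitz, let $A$ be Gaussian, and assume (1). With probability at least $1-e^{-m}$, the decoder (4) satisfies*
$$\boxed{\ \|x-\Delta(Ax+\epsilon)\|_2\le C\big(\tau+(Lr)^\theta\,\tau^{1-\theta}\big)\ }$$
*simultaneously for all $x\in\mathbb R^n$ and $\epsilon\in\mathbb R^m$.*

In particular, every signal in $S_{l,G}$ is recovered exactly from noiseless measurements. To compare with (3), define
$$m_0=k+s+\frac{H}{\log(2+H/s)}+\frac H{\log\beta}.$$

**Corollary 1.** *Suppose also that $m\ge4(k+s)$. On the event of Theorem 1, for all $x$, $\epsilon$ and $0<\delta\le Lr$,*
$$\|x-\Delta(Ax+\epsilon)\|_2\le Ce^{4H/m}\tau+\delta.\tag{5}$$
*There are absolute constants $\beta_0\ge2$ and $C_0$ such that, if $\beta\in[\beta_0,\infty]$ and $m\ge C_0m_0$, then (3) holds with $\gamma=1$.*

The choice $\beta=\beta_0$ recovers the theorem of Dhar et al., up to the values of the constants. If there is no noise, or if $\beta=\beta_0(2+H/s)^\xi$ for any fixed $\xi>0$, the count falls to
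$$O\Big(k+s+\frac H{\log(2+H/s)}\Big).$$
For example, let $Lr/\delta=n^a$ and $k/s\ge n^b$ for fixed $a,b>0$. The earlier count is then $\Theta(k\log n)$, and ours is $O(k)$.

For ReLU networks the bound is linear in $\tau$, and the latent domain may be unbounded.

**Theorem 2.** *Let $G:\mathbb R^k\to\mathbb R^n$ be a ReLU network of depth $d$ with at most $W$ nodes per layer, and set $H=kd\log(W+1)$. Let $A$ be Gaussian with $4(k+s)+2\le m\le n$. With probability at least $1-e^{-m}$,*
$$\|x-\Delta(Ax+\epsilon)\|_2\le Ce^{4H/m}\tau\qquad\text{for all }x,\epsilon.$$
*Hence (3) holds with $\gamma=1$ and $\delta=0$ when $\beta\ge\beta_0$ and $m\ge C_0m_0$, with this value of $H$.*

The corresponding count of Dhar et al. is $O((k+l)(d\log W+\log(n/l)))$.

We now turn to optimality. For $\sigma,\epsilon_{\max}\ge0$, let
$$\mathcal E(A,G)=\inf_{\Delta'}\ \sup\big\{\|x-\Delta'(Ax+\epsilon)\|_2:\ \sigma_{l,G}(x)\le\sigma,\ \|\epsilon\|_2\le\epsilon_{\max}\big\}.$$
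The infimum is over all decoders, which may depend on $A,G,\sigma$ and $\epsilon_{\max}$.

**Theorem 3.** *Let $m<n$. Fix $\sigma,\epsilon_{\max}\ge0$, and put $\bar\tau=\lambda\sigma+\epsilon_{\max}$ and $\tau_0=\sigma/\sqrt m+\epsilon_{\max}$. For each statement below there is an $L$-Lipschitz $G:B^k(r)\to\mathbb R^n$ for which it holds.*

*(a) Under (1), a Gaussian $A$ satisfies $\mathcal E(A,G)\ge c(\bar\tau+R^\theta\bar\tau^{1-\theta})$ with probability at least $1-2e^{-cm}$.*

*(b) Under (1), every normalized $A$ satisfies $\mathcal E(A,G)\ge c(\bar\tau+R^\theta\tau_0^{1-\theta})$.*

*(c) If $m\le2(k+l)$, no $A$ is injective on $S_{l,G}$.*

Thus Theorem 1 is sharp for Gaussian matrices at every level of noise and model error. No matrix improves the exponent $1-\theta$ or the threshold $2(k+l)$. A designed matrix can reduce the worst-case error by at most a factor $O(\sqrt{\log(en/m)})$. For the number of measurements there is no such gap.

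**Theorem 4.** *Let $\gamma\ge1$, $\beta\in[\beta_0,\infty]$ and $0<\delta\le Lr/2$. Let $m^*$ be the least $m$ such that every $L$-Lipschitz $G:B^k(r)\to\mathbb R^n$ admits a normalized $A\in\mathbb R^{m\times n}$ and a decoder satisfying (3). Then*
$$c_\gamma\min\{n,m_0\}\le m^*\le C\min\{n,m_0\},$$
*where $c_\gamma>0$ depends only on $\gamma$.*

## 5. Related Work

The closest work is Dhar et al. (2018), whose model and guarantee we adopt. Their analysis builds on the set-restricted eigenvalue condition of Bora et al. (2017). Later work treats demixing with subgaussian matrices (Berk, 2020) and general sampling models (Adcock et al., 2023). Naderi & Plan (2021) and Scott et al. (2026) sharpen the count of linear pieces of a network, and such counts can be substituted into the proof of Theorem 2. Scott et al. also remove the additive error for networks with a sigmoid output, away from saturation. These analyses keep the distortion of the measurement map bounded, whereas we let it grow.

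Kamath et al. (2019) prove that $\Omega(\min\{n,H\})$ measurements are needed for an $\ell_2/\ell_2$ guarantee. Liu & Scarlett (2020) prove related bounds under noise. Corollary 1 shows that these bounds do not extend to the noiseless uniform $\ell_2/\ell_1$ guarantee. We borrow from both papers the idea of placing a large finite set in the range of a Lipschitz map. The volume argument for Theorem 4 adapts those used for sparse recovery (Do Ba et al., 2010; Foucart & Rauhut, 2013). In sparse recovery it is also known that a large approximation factor divides the number of measurements by its logarithm (Price & Woodruff, 2012).

Hölder bounds for inverses of linear maps are classical in embedding theory. On a compact subset of $\mathbb R^n$ of box dimension $d$, a typical linear map into $\mathbb R^m$ has an inverse with every Hölder exponent below $1-2d/m$ (Hunt & Kaloshin, 1999). Jalali & Maleki (2016) use small-ball probabilities to obtain related noise bounds from compression codes, and our use of such probabilities follows this line of work. For bounded parts of $S_{l,G}$, the embedding theorem gives exponents below $(m-2k-2l)/m$, with unspecified constants. Theorem 1 attains the larger exponent $(m-2k-2l)/(m-2l)$ with an absolute constant. It also covers unbounded deviations and $\ell_1$ model error.

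## 6. Conclusion and Future Work

For sparse deviations from Lipschitz generators, we have determined the worst-case error of Gaussian measurements and the optimal number of arbitrary linear measurements. We do not know whether designed matrices can gain an unbounded part of the factor $\sqrt{\log(en/m)}$ between parts (a) and (b) of Theorem 3. Our lower bounds also do not address ReLU networks of a prescribed size. Finally, it would be useful to identify generators for which an efficient algorithm attains the error of (4).

## A. Proofs of theoretical results

We write $v_I$ for $v$ with its coordinates outside $I$ set to zero. For a bounded set $U\subset\mathbb R^n$, its *radius* is $\sup_{u\in U}\|u\|_2$. Its *width* is $\omega(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. Width is translation invariant and additive under Minkowski sums.

In any $d$-dimensional normed space, a $t$-separated subset of a ball of radius $\rho$ has at most $(1+2\rho/t)^d$ points. We also use the following published results.

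**Fact 1** (Sudakov–Fernique, Chevet–Gordon and Gaussian concentration; see Vershynin, 2018, and Boucheron et al., 2013). *A 1-Lipschitz map does not increase width. In particular, a 1-Lipschitz image of $B^k(\rho)$ has width at most $\rho\sqrt k$.*

*If $A$ is Gaussian, $U$ has radius at most $\rho$, and $Y=\sup_{u\in U}\|Au\|_2$, then*
$$\mathbb EY\le\rho+\omega(U)/\sqrt m,\qquad \mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2\rho^2/(2m)}\quad(a\in\mathbb R).$$
*Hence $Y\le3\rho+\omega(U)/\sqrt m$ with probability at least $1-e^{-2m}$.*

Applying this to single columns and using (2), a Gaussian matrix satisfying (1) is normalized with probability at least $1-ne^{-m/2}\ge1-e^{-m/4}$.

**Fact 2** (Garnaev & Gluskin, 1984; Foucart & Rauhut, 2013, Chapter 10). *If $m<n$, every $A\in\mathbb R^{m\times n}$ has a nonzero $h\in\ker A$ with $\|h\|_2\ge c\min\{1,\lambda\}\|h\|_1$.*

**Fact 3** (quotient property; Wojtaszczyk, 2010; Foucart & Rauhut, 2013, Chapter 11). *Let $A'\in\mathbb R^{m\times n'}$ be Gaussian with $n'\ge2m$. With probability at least $1-e^{-cm}$, every $y\in\mathbb R^m$ equals $A'h$ for some $h$ with $\|h\|_1\le C\sqrt{m/\log(en'/m)}\,\|y\|_2$.*

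### A.1 Lemma 1

Let $\Phi$ be the objective in (4). The triangle inequality gives
$$\psi_D(x'-x'')\le\Phi(x')+\Phi(x'')\qquad\text{for all }x',x''.$$
Taking $x''=0$ and using the hypothesis shows that the sublevel sets of $\Phi$ are bounded. Since $\Phi$ is continuous, a minimizer $\hat x$ exists. For $y=Ax+\epsilon$ we have $\Phi(\hat x)\le\Phi(x)=\tau$. Hence $\psi_D(x-\hat x)\le2\tau$. ∎

### A.2 Lemma 2

We need three auxiliary lemmas. The first bounds the probability that $A$ strongly contracts some point of a small cell.

**Lemma 3.** *Let $A$ be Gaussian, and let $U$ be a compact set with radius at most 4 and width at most $6\sqrt m$. For all $v\in\mathbb R^n$ and $t,T>0$,*
$$\Pr\big[\exists w\in v+tU:\ \|w\|_2\ge T,\ \|Aw\|_2\le t\big]\le(60t/T)^m.$$

*Proof.* We may assume that $T\ge12t$ and that the cell contains a point of norm at least $T$. Then $\|v\|_2\ge T-4t$. Put $\hat v=v/\|v\|_2$, and let $\Pi$ be the orthogonal projection onto $\hat v^\perp$. Every $w=v+tu$ in the cell satisfies
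$$\langle w,\hat v\rangle\ge T-8t\ge T/3,\qquad Aw=\langle w,\hat v\rangle A\hat v+tA\Pi u.$$
The event therefore implies $\|A\hat v\|_2\le3t(1+Y)/T$, where $Y=\sup_{u\in U}\|A\Pi u\|_2$ is independent of $A\hat v$.

The density of $A\hat v$ is at most $(m/2\pi)^{m/2}$, and $B^m(1)$ has volume at most $(2\pi e/m)^{m/2}$. Thus $\Pr[\|A\hat v\|_2\le a]\le(\sqrt e\,a)^m$ for all $a>0$.

By Fact 1, $\mathbb EY\le10$. Since $1+Y\le11e^{(Y-10)/11}$, Fact 1 also gives
$$\mathbb E(1+Y)^m\le11^me^{8m/121}\le12^m.$$
Conditioning on $Y$ bounds the probability by $(36\sqrt e\,t/T)^m\le(60t/T)^m$. ∎

The next lemma discretizes the model error.

**Lemma 4.** *Let $m\le n$ and $Q=\{h:\|h\|_1\le1/\lambda,\ \|h\|_\infty\le\lambda\}$. Then $Q$ has radius at most 1 and width at most $3\sqrt m$. There is a set $\mathcal M$ of at most $e^{3m}$ points with $\{h:\|h\|_1\le1/\lambda\}\subseteq\mathcal M+Q$.*

*Proof.* The radius bound follows from $\|h\|_2^2\le\|h\|_1\|h\|_\infty$. Put $\Lambda=\log(en/m)\ge1$ and $a=2\sqrt\Lambda$. For $h\in Q$,
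$$\langle g,h\rangle\le a/\lambda+\lambda\sum_i(|g_i|-a)_+.$$
Since $\mathbb E(|g_i|-a)_+\le e^{-a^2/2}/a$, we get
$$\omega(Q)\le2\sqrt m+\frac{ne^{-2\Lambda}}{2\sqrt m}\le3\sqrt m.$$

Given $\|h\|_1\le1/\lambda$, round each coordinate toward zero to a multiple of $\lambda$. The remainder lies in $Q$. The rounded vector is $\lambda$ times an integer vector of $\ell_1$ norm at most $q=m/\Lambda\le n$. The number of such integer vectors is at most
$$\binom{2n+\lfloor q\rfloor}{\lfloor q\rfloor}\le\Big(\frac{3en}q\Big)^q=\exp\Big(m+m\frac{\log(3\Lambda)}\Lambda\Big)\le e^{3m}.\qquad∎$$

These two lemmas suffice for unions of subspaces.

**Lemma 5.** *Let $A$ be Gaussian with $m\le n$, and let $V$ be a union of $N$ linear subspaces of dimension at most $m/2$. With probability at least $1-e^{-2m}$,*
$$\|w\|_2\le CN^{2/m}\psi_V(w)\qquad\text{for all }w.$$

*Proof.* Let $0<t\le1$, and suppose $\|w\|_2=1$ and $\psi_V(w)<t$. Then $\|Aw\|_2\le t$. By Lemma 4, for one of the subspaces $E$,
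$$w=\Pi_Ew+t\,\Pi_{E^\perp}(h'+h''),\qquad h'\in\mathcal M,\quad h''\in Q.$$
Fix a $t$-net of the unit ball $B_E$ of $E$ with at most $(3/t)^{m/2}$ points. For some net point $a_0$, the vector $w$ lies in the cell
$$a_0+t\,\Pi_{E^\perp}h'+t\,(B_E+\Pi_{E^\perp}Q).$$
The set in parentheses has radius at most 2 and width at most $4\sqrt m$. By Lemma 3 and a union bound, such a $w$ exists with probability at most
$$Ne^{3m}(3/t)^{m/2}(60t)^m=N(Ct)^{m/2}.$$
For $t=cN^{-2/m}$ this is at most $e^{-2m}$. Homogeneity of $\psi_V$ completes the proof. ∎

**Proof of Lemma 2.** Replacing $G$ by $z\mapsto G(rz)/R$ and $w$ by $w/R$, we may assume $L=r=1$. Extend $G$ to a 1-Lipschitz map on $\mathbb R^k$ by composing it with the nearest-point projection onto $B^k(1)$.

For $\zeta=(z,z')\in\mathbb R^{2k}$, put
$$|\zeta|=\max\{\|z\|_2,\|z'\|_2\},\qquad F(\zeta)=G(z)-G(z').$$
Let $Z$ be the unit ball of this norm. Then $F$ is 2-Lipschitz and $D=F(Z)+S_{2l}$. The set $F(Z)$ has radius at most 2 and width at most $2\sqrt k$.

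By Lemma 5, Fact 1 and (2), the following hold together with probability at least $1-3e^{-2m}$, for an absolute constant $C_1\ge1$:
$$\|w\|_2\le C_1\psi_{S_{2l}}(w)\ \text{ for all }w,\qquad\|A\|_{\rm op}\le4\sqrt n,\qquad\sup_{\zeta\in Z}\|AF(\zeta)\|_2\le8.\tag{6}$$
Let $\Gamma\ge10C_1$ be an absolute constant, to be fixed in Step 4.

*Step 1: long vectors.* Write $w=F(\zeta)+a+h$ with $\zeta\in Z$ and $a\in S_{2l}$. Applying (6) to $a+h$ gives
$$\|w\|_2\le2+C_1(\lambda\|h\|_1+\|Aw\|_2+8).$$
Taking the infimum over decompositions yields $\|w\|_2\le C_1\psi_D(w)+\Gamma$. Therefore
$$\|w\|_2\le2C_1\psi_D(w)\qquad\text{whenever }\|w\|_2\ge2\Gamma.\tag{7}$$

*Step 2: locating a violation.* For integers $j\ge0$, set
$$t_j=2^{-j/(1-\theta)},\qquad T_j=\Gamma2^{-j}=\Gamma t_j^{1-\theta}.$$
Note that $t_j\le T_j/\Gamma$. Call $w$ *bad at level $j$* if $T_j\le\|w\|_2<2T_j$ and $\psi_D(w)<t_j$. Such a vector can be written as
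$$w=F(\zeta)+a+h,\qquad \zeta\in Z,\quad\operatorname{supp}a\subseteq I,\quad|I|=2l,\quad\lambda\|h\|_1+\|Aw\|_2\le t_j.$$

Put $v=F(\zeta)_{I^c}$ and $P=10C_1\sqrt n$. The vector $w-v$ differs from a $2l$-sparse vector by $h$, so (6) gives
$$T_j\le\|v\|_2+C_1(t_j+4\sqrt n\,\|v\|_2)\le\tfrac12T_j+\tfrac12P\|v\|_2.$$
Also $v=(w-h)_{I^c}$, and $1/\lambda\le\sqrt m$. Hence $\|v\|_2\le2T_j+t_j/\lambda\le PT_j$. Thus, on the event (6), $\zeta$ belongs to the deterministic set
$$Z_{I,j}=\{\zeta\in Z:\ T_j/P\le\|F(\zeta)_{I^c}\|_2\le PT_j\}.$$

*Step 3: counting all levels together.* Let $\mathcal Z_{I,j}$ be a maximal $t_j$-separated subset of $Z_{I,j}$. We claim that, for each $I$,
$$\sum_{j\ge0}|\mathcal Z_{I,j}|\,t_j^{2k}\le Cm^2\,3^{2k},\tag{8}$$
with $C$ independent of $\Gamma$. Bounding the whole sum in this way is what gives the exact exponent without a logarithmic loss.

For fixed $j$, the open balls of radius $t_j/2$ around the points of $\mathcal Z_{I,j}$ are disjoint and lie in $\frac32Z$. If $j\ge j_0:=\theta^{-1}\log_2(2P)$, then
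$$t_j/T_j=t_j^\theta/\Gamma\le2^{-j\theta}\le1/(2P).$$
Since $F$ is 2-Lipschitz, every point $\zeta$ of a ball at such a level satisfies
$$T_j/(2P)\le\|F(\zeta)_{I^c}\|_2\le2PT_j.$$
For a given $\zeta$, this holds for at most $2\log_2(2P)+1$ values of $j$.

Over all levels, each point therefore lies in at most $j_0+2\log_2(2P)+2$ balls. This is at most $Cm^2$, because $\theta^{-1}\le m$ and $\log n\le m$. Comparing volumes proves (8).

*Step 4: the union bound.* Let $w$ be bad at level $j$, decomposed as in Step 2, with $\zeta\in Z_{I,j}$. Make three choices:

- a point $\zeta_0\in\mathcal Z_{I,j}$ with $|\zeta-\zeta_0|\le t_j$;
- a decomposition $h=t_j(h'+h'')$ with $h'\in\mathcal M$ and $h''\in Q$;
- a point $a_0$ within distance $t_j$ of $w_I$, from a fixed $t_j$-net of $2T_jB_I$ with at most $(5T_j/t_j)^{2l}$ points. Here $B_I$ is the unit ball of vectors supported on $I$.

Since $w=w_I+(F(\zeta)+h)_{I^c}$ and $h''_{I^c}\in Q$, we have
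$$w\in a_0+(F(\zeta_0)+t_jh')_{I^c}+t_jU,$$
where
$$U=B_I+t_j^{-1}\big\{(F(\zeta')-F(\zeta_0))_{I^c}:|\zeta'-\zeta_0|\le t_j\big\}+Q.$$
The set $U$ has radius at most 4. By Fact 1 and Lemma 4, its width is at most $\sqrt{2l}+2\sqrt k+3\sqrt m\le6\sqrt m$.

These cells do not depend on $A$. By Lemma 3, the probability that (6) holds and some vector is bad at some level is at most
$$\sum_I\sum_{j\ge0}|\mathcal Z_{I,j}|\,e^{3m}\Big(\frac{5T_j}{t_j}\Big)^{2l}\Big(\frac{60t_j}{T_j}\Big)^m.$$
The definition of $\theta$ gives $(t_j/T_j)^{m-2l}=\Gamma^{-(m-2l)}t_j^{2k}$. By (2) and (8), the sum is at most $C^m\Gamma^{-m/2}$, with $C$ independent of $\Gamma$. Fix $\Gamma$ so that this is at most $e^{-2m}$.

With probability at least $1-4e^{-2m}\ge1-e^{-m}$, then, (6) holds and no vector is bad. If $0<\|w\|_2<2\Gamma$, choose $j$ with $T_j\le\|w\|_2<2T_j$. Then $\psi_D(w)\ge t_j$, so
$$\|w\|_2\le2\Gamma\,\psi_D(w)^{1-\theta}.$$
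Together with (7), this proves the lemma. ∎

### A.3 Theorem 1 and Corollary 1

Theorem 1 is immediate from Lemmas 1 and 2.

If $m\ge4(k+s)$, then $\theta\le1/2$ and
$$\frac\theta{1-\theta}=\frac{2k}{m-2k-2l}\le\frac{4k}m.$$
For $C\ge1$, the weighted AM–GM inequality gives
$$CR^\theta\tau^{1-\theta}=\delta^\theta\Big(C^{1/(1-\theta)}(R/\delta)^{\theta/(1-\theta)}\tau\Big)^{1-\theta}\le\delta+C^2e^{4H/m}\tau.$$
This proves (5).

Now let $C$ be the constant in (5), and put $u=H/s$. Take $\beta_0\ge\max\{2,C^2\}$ and $C_0\ge\max\{16,2C^2\}$. If $m\ge C_0m_0$, then
$$e^{4H/m}\le\min\{\sqrt\beta,\ (2+u)^{1/4}\}.$$
The coefficient of $\|\epsilon\|_2$ in (5) is thus at most $C\sqrt\beta\le\beta$.

Since $\log(2+u)\le\sqrt{2+u}$,
$$\frac ms\ge C_0\Big(1+\frac u{\log(2+u)}\Big)\ge\frac{C_0}2\sqrt{2+u}.$$
By (2), the coefficient of $l^{-1/2}\sigma_{l,G}(x)$ is at most $C(2+u)^{1/4}\sqrt{s/m}\le C\sqrt{2/C_0}\le1$. ∎

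### A.4 Theorem 2

We count linear pieces as in Bora et al. (2017). An affine space of dimension at most $k$ is cut by $W$ hyperplanes into at most $\sum_{i\le k}\binom Wi\le(W+1)^k$ cells. A ReLU layer is affine on the closure of each cell. By induction over layers, the range of $G$ lies in at most $e^H$ affine spaces of dimension at most $k$.

Consequently $D$ lies in a union $V$ of $N\le e^{2H}\binom n{2l}$ linear subspaces of dimension at most $2k+2l+1\le m/2$. We have $\psi_V\le\psi_D$ and $N^{2/m}\le e^{1+4H/m}$. Lemmas 5 and 1 give the error bound. The measurement count follows as in A.3, with $\beta_0$ and $C_0$ chosen large enough for both results. ∎

### A.5 Theorem 3

A *patch* is a nonempty subset of an affine subspace of dimension at most $k$. We first show that one generator can contain many patches.

**Lemma 6.** *If $N$ patches lie in $B^n(\rho)$ and $R\ge12\rho N^{1/k}$, then some $L$-Lipschitz $G:B^k(r)\to\mathbb R^n$ contains all of them in its range.*

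*Proof.* It suffices to construct a 1-Lipschitz map on $B^k(R)$. By volume, a maximal $6\rho$-separated subset of $B^k(R/2)$ has at least $(R/(12\rho))^k\ge N$ points. Choose $z_1,\dots,z_N$ among them.

Let $x_i$ be the point nearest the origin in the affine hull of the $i$th patch. Then $\|x_i\|_2\le\rho$, and the patch lies in $x_i+O_iB^k(\rho)$ for a linear map $O_i$ of norm at most 1. On $z_i+B^k(\rho)\subseteq B^k(R)$, define the map to be $z\mapsto x_i+O_i(z-z_i)$.

All values have norm at most $2\rho$, and distinct balls are at distance at least $4\rho$. The map is therefore 1-Lipschitz on the union of the balls. Kirszbraun's theorem extends it to $B^k(R)$ with the same constant. ∎

Every matrix with $m<n$ rows has a nonzero null vector supported on the first $m+1$ coordinates. We build a single generator whose differences approximate every direction in that subspace.

**Lemma 7.** *Assume (1) and $m<n$, and let $t>0$ satisfy $(R/t)^\theta\ge C_2$, for a suitable absolute constant $C_2$. There is an $L$-Lipschitz $G$ with the following property. For every normalized $A$ there are $u\in D$ and $h\in\ker A$, both supported on the first $m+1$ coordinates, such that*
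$$\min\{\|u\|_2,\|h\|_2\}\ge cR^\theta t^{1-\theta},\qquad\|u-h\|_1\le t\sqrt{m+1},\qquad\|Au\|_2\le t.$$

*Proof.* We work in the first $m+1$ coordinates. Put $\bar m=m-2l$ and $\eta=t/\sqrt{m+1}$. Let $K=\kappa^2$, for an integer $\kappa\ge2$ chosen below.

*The generator.* For each coordinate $i$, fix a partition of the other $m$ coordinates into sets $I,J_1,J_2,J_3$ of sizes $2l,\ k,\ k,\ \bar m-2k$. For every $i$, every $b\in\mathbb Z^{m+1}$ with $\|b\|_2\le3\sqrt{m+1}$, and every $\alpha\in\{0,\dots,\kappa\}^{J_3}$, take the patches
$$\eta\big(Kb+\kappa\alpha+[0,K]^{J_1}\big)\qquad\text{and}\qquad-\eta\big(\alpha+[0,K]^{J_2}\big).$$
Vectors indexed by a subset of coordinates are extended by zero. All these patches lie in $B^n(4Kt)$.

Since $\|b\|_1\le3(m+1)$, there are at most $\binom{5(m+1)}{3(m+1)}\le2^{5(m+1)}$ choices of $b$. Using $m\le2\bar m$, the number of patches satisfies
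$$N\le2(m+1)2^{5(m+1)}(\kappa+1)^{\bar m-2k}\le C^{\bar m}\kappa^{\bar m-2k}.$$
As $\bar m/k=2/\theta\ge1$, it follows that $48KtN^{1/k}\le t(C_3\kappa)^{2/\theta}$ for an absolute constant $C_3$.

Take $C_2=4C_3^2$ and $\kappa=\lfloor(R/t)^{\theta/2}/C_3\rfloor\ge2$. Then $48KtN^{1/k}\le R$, so Lemma 6 supplies $G$. Moreover $Kt\ge R^\theta t^{1-\theta}/C_2$.

*The two vectors.* Given $A$, choose a null vector $h^0$ in these coordinates with norm $K\sqrt{m+1}$. Some coordinate $i$ has $|h^0_i|\ge K$. Multiply $h^0$ by a factor in $[1,2)$ so that $h^0_i\in K\mathbb Z$, and use the partition belonging to $i$.

Put $b=\lfloor h^0/K\rfloor$ coordinatewise, so that $\|b\|_2\le3\sqrt{m+1}$. The vector $h^0-Kb$ lies in $[0,K)^{m+1}$ and vanishes at $i$. Round its coordinates to adjacent integers, independently and without bias. This gives a random $v\in\{0,\dots,K\}^{m+1}$ with $v_i=0$. Since $Ah^0=0$,
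$$\mathbb E\|A(Kb+v)\|_2^2\le\frac14\sum_{j\le m+1}\|Ae_j\|_2^2\le m+1.$$

Fix an outcome with $\|A(Kb+v)\|_2^2\le m+1$, and put $u=\eta(Kb+v)$ and $h=\eta h^0$. Then $\|Au\|_2\le t$ and $\|u-h\|_\infty\le\eta$. Hence
$$\|u-h\|_1\le t\sqrt{m+1},\qquad\|h\|_2\ge Kt,\qquad\|u\|_2\ge(K-1)t\ge Kt/2.$$

Finally, write $v_{J_3}=\kappa\alpha+\alpha'$ with $\alpha,\alpha'\in\{0,\dots,\kappa\}^{J_3}$. Then
$$u=\eta(Kb+\kappa\alpha+v_{J_1})-\big[-\eta(\alpha'+v_{J_2})\big]+\eta v_I.$$
This is a difference of two points of the range of $G$ plus a $2l$-sparse vector, so $u\in D$. ∎

**Proof of Theorem 3.** If two admissible signal–noise pairs give the same observation, then $\mathcal E$ is at least half the distance between the signals. In (a) and (b) we may assume $\bar\tau>0$.

*The linear term.* Let $G$ be arbitrary and $A$ normalized. Compare $G(0)$ with $G(0)+h$, where $h$ comes from Fact 2 and is scaled to $\|h\|_1=\sigma$. This gives $\mathcal E\ge c\lambda\sigma$. The signals $G(0)$ and $G(0)+\epsilon_{\max}e_1/2$ lie in $S_{l,G}$, and their measurements differ by at most $\epsilon_{\max}$. This gives $\mathcal E\ge\epsilon_{\max}/4$. Hence $\mathcal E\ge c\bar\tau$.

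Below we choose values $0<t\le\bar\tau$. If $(R/t)^\theta<C_2$, the linear term already gives $\mathcal E\ge cR^\theta t^{1-\theta}$. Otherwise, take $G,u,h$ from Lemma 7 and write $u=x_1-x_2$ with $x_1,x_2\in S_{l,G}$.

*(b)* Take $t=\max\{\epsilon_{\max},\sigma/\sqrt{m+1}\}\ge c\tau_0$.

- If $t=\epsilon_{\max}$, compare $x_1$ without noise and $x_2$ with noise $Au$.
- Otherwise, compare $x_1$ and $x_1-h=x_2+(u-h)$, both without noise. The second signal has model error at most $\sigma$.

In both cases $\mathcal E\ge cR^\theta t^{1-\theta}$.

*(a)* The matrix is normalized with probability at least $1-e^{-m/4}$. If $n<4m$, then $\bar\tau\le2\tau_0$ and (b) suffices.

Otherwise, apply Fact 3 to the last $n-m-1\ge n/2\ge2m$ columns. With probability at least $1-e^{-cm}$, every $y$ equals $Ah'$ for some $h'$ supported on those coordinates with $\|h'\|_1\le C_4\|y\|_2/\lambda$. Here $C_4\ge1$ is absolute.

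Take $t=\max\{\epsilon_{\max},\lambda\sigma/C_4\}\ge c\bar\tau$. The case $t=\epsilon_{\max}$ is as in (b). In the other case, choose such an $h'$ with $Ah'=Au$, so that $\|h'\|_1\le\sigma$. The signals $x_1$ and $x_2+h'$ have the same measurements. Their distance is $\|u-h'\|_2\ge\|u\|_2$, because $u$ and $h'$ have disjoint supports.

*(c)* For each $i\le m+1$, partition the other $m$ of the first $m+1$ coordinates into sets $I,J_1,J_2$ of sizes at most $2l,k,k$. For small $\eta>0$, Lemma 6 gives a generator containing all the patches $\eta(e_i+[-1,1]^{J_1})$ and $\eta[-1,1]^{J_2}$. Every $A$ has a null vector $h$ in the first $m+1$ coordinates with $h_i=\|h\|_\infty=\eta$ for some $i$. This nonzero vector lies in $D$. ∎

### A.6 Theorem 4

For the upper bound, suppose first that $\lceil C_0m_0\rceil\le n$. With positive probability, a Gaussian matrix with that many rows is normalized and satisfies Corollary 1. Otherwise, use the $n\times n$ identity and the decoder $y\mapsto y$.

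For the lower bound, suppose that $m<n$ rows suffice for every $G$. Below, $c_\gamma$ and $C_\gamma$ depend only on $\gamma$. We use the following packing estimate.

**Lemma 8.** *Let $l\le p\le n$ be an integer. There is a set $\mathcal P$ of $p$-sparse vectors of norm $24\delta$, with $\log|\mathcal P|\ge\frac p{10}\log\frac{en}p$, that has the following property. If $S_{l,G}$ contains $N$ points of $\mathcal P$, and (3) holds for a matrix with $m$ rows, then*
$$N\le\big(1+32\gamma\sqrt{p/l}\big)^m.$$

*Proof.* Put $\mu=24\delta/\sqrt p$. Take $p$ disjoint blocks of $\lfloor n/p\rfloor$ coordinates, and consider vectors with a single nonzero entry $\pm\mu$ in each block. These are words of length $p$ over an alphabet of size $a=2\lfloor n/p\rfloor\ge\max\{2,n/p\}$.

A Hamming ball of radius $p/8$ has at most $(8ea)^{p/8}$ words. A greedy choice therefore gives a set $\mathcal P$ whose members differ pairwise in at least $p/8$ coordinates, with
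$$\log|\mathcal P|\ge p\log a-\tfrac p8\log(8ea)\ge0.3\,p\log a\ge\tfrac p{10}\log\tfrac{en}p.$$

Let $v\ne v'$ belong to $\mathcal P\cap S_{l,G}$, and suppose $Ah=A(v-v')$. The signals $v$ and $v'+h$ have equal measurements, so (3) gives
$$\|v-v'-h\|_2\le2\delta+\gamma\|h\|_1/\sqrt l.$$
Let $J$ be the set of coordinates where $v$ and $v'$ differ. If $\|h\|_1\le\mu p/16$, then $\|(v-v'-h)_J\|_1\ge\mu|J|/2$. The left side is then at least $\mu\sqrt{|J|}/2\ge4\delta$, which forces $\|h\|_1\ge\mu\sqrt{pl}/(12\gamma)$. So in all cases
$$\|h\|_1\ge\mu\sqrt{pl}/(16\gamma).$$

Give the range of $A$ the norm $y\mapsto\min\{\|h\|_1:Ah=y\}$. The $N$ images lie in a ball of radius $\mu p$ and are $\mu\sqrt{pl}/(16\gamma)$-separated. The dimension is at most $m$, so the volume bound proves the claim. ∎

We now bound $m$ from below by each term of $m_0$.

*The term $k$.* If $m<k$, take $G(z)=L(z_1,\dots,z_{m+1},0,\dots,0)$. Its range contains null vectors $\pm h$ of norm $R>\delta$, contradicting (3). So $m\ge k$.

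*The term $s$.* Lemma 8 with $G\equiv0$ and $p=l$ gives $m\ge c_\gamma s$.

If $R/\delta<288^2$, then $H\le12k$ and the proof is complete. Assume from now on that $R/\delta\ge288^2$.

*The term $H/\log\beta$.* Put $m'=\max\{m,\lceil4(k+s)\rceil\}\le C_\gamma m$. If $m'\ge n$, then $m\ge c_\gamma n$ and the proof is again complete.

Otherwise (1) holds for $m'$, and appending zero rows shows that $m'$ rows suffice for every $G$. Apply Theorem 3(b) with $m'$ rows, $\sigma=\delta\sqrt l$ and $\epsilon_{\max}=\delta/\beta$. With $\xi=\sqrt{l/m'}+1/\beta\le1$ and $\theta=2k/(m'-2l)$, we obtain
$$(\gamma+2)\delta\ge cR^\theta(\xi\delta)^{1-\theta}\ge c\,\xi\delta\,(R/\delta)^\theta.$$
Since $\theta\ge2k/m'$, it follows that
$$\frac{2H}{m'}\le\log\Big(C_\gamma\min\big\{\beta,\sqrt{n/l}\big\}\Big).\tag{9}$$
In particular, $m\ge c_\gamma H/\log\beta$.

*The term $H/\log(2+H/s)$.* Put $u=H/s$. If $u\le1$, this term is $O(s)$. Otherwise let $p=\lceil u^2\rceil l\le2u^2l$.

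If $p>n$, then $\sqrt{n/l}\le\sqrt2\,u$, and (9) gives $m\ge c_\gamma H/\log(2+u)$.

If $p\le n$, use the set $\mathcal P$ of Lemma 8. We have
$$\log\frac{en}l\le\Big(1+\log\frac pl\Big)\log\frac{en}p\le2\sqrt{\frac pl}\,\log\frac{en}p,$$
so $\log|\mathcal P|\ge s\sqrt{p/l}/20\ge H/20$. By Lemma 6 with single points as patches, some generator contains
$$N=\min\big\{|\mathcal P|,\ \lfloor(R/(288\delta))^k\rfloor\big\}$$
points of $\mathcal P$ in its range. Since $R/\delta\ge288^2$, the second entry of the minimum is at least $e^{H/4}$. Thus $\log N\ge H/20$, and Lemma 8 gives
$$m\log(1+46\gamma u)\ge H/20.$$
Hence $m\ge c_\gamma H/\log(2+u)$ in this case as well.

Combining the four bounds gives $m^*\ge c_\gamma\min\{n,m_0\}$. ∎
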